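# Signed weights for covariance modeling of high-dimensional discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Popovic, Hui and Warton fit covariance models to discrete data by passing weighted surrogate observations to a Gaussian algorithm. We ask whether the accuracy of an arbitrary Gaussian procedure can be carried over as well, when the number of responses $d$ may be exponential in the sample size. Assume that the latent correlation matrix $R$ has eigenvalues bounded away from zero and infinity, and that each response exceeds a known cut point with probability bounded away from zero and one. Take any model in which $n$ Gaussian observations determine $R$ up to a bounded Frobenius error and $\|R-I\|_F^2=O(n)$. From $O(n+\log d)$ independent, identically distributed discrete observations with unknown margins, we construct signed weights under which every bounded statistic of $n$ Gaussian observations keeps its mean and gains no variance, up to any fixed error and failure probability. All tests, model selection rules and squared-error estimators of bounded targets in such a model therefore have discrete counterparts with essentially the same risk. Negative weights are needed: in one such model, for large $n\le d^{1/5}$, nonnegative weights require more than $d^{1/5}$ observations. For polynomial statistics of moderate degree, the transfer holds over all well-conditioned matrices, and the margins may follow regular generalized linear models. The results concern sample size, not computing time.

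*Keywords:* Factor analysis, Gaussian copula, graphical model, sample complexity, U-statistic.

## 1. Introduction

Much is known about the number of Gaussian observations needed to select a graph, detect a factor or estimate a functional of a covariance matrix. Far less is known for counts and binary responses. Popovic, Hui and Warton [14] gave a general route from one setting to the other. Under a Gaussian copula, they attach nonnegative weights to randomized residuals and pass the result to any likelihood-based Gaussian algorithm. Their theory concerns consistency in fixed dimension. It leaves open whether a Gaussian method keeps its accuracy when there are many more responses than observations.

The high-dimensional guarantees that we know of treat particular estimators. Fan et al. [7] invert pairwise rank correlations, obtain an entrywise error of order $(\log d/N)^{1/2}$ from $N$ observations, and deduce results on graph estimation. Extensions cover truncated data [18] and ordinal latent class models [12]. Operator norm bounds are available for sign data [6], and Guo et al. [8] give an approximate EM algorithm for ordinal graphs. Error bounds of this kind carry over a Gaussian guarantee only if its proof uses nothing but the bounded norm. The classical tool for carrying over all guarantees at once is to simulate one experiment from another [5, 11]. We show that this tool can fail when $d$ is a large power of $N$.

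In this article we replace simulation by signed weighting. Our main result, Theorem 1, covers well-conditioned models that Gaussian data can learn to bounded Frobenius error. It gives a single weight function that serves every bounded Gaussian statistic, with no assumption of smoothness or of a likelihood form. With nondegenerate margins and no covariates, the cost is a constant factor in sample size, plus terms of order $\log d$ and $\|R-I\|_F^2$. The Gaussian sample complexity of the problem need not be known.

Our construction is closest to higher-order estimation of smooth functionals by U-statistics [9, 15], especially the work of Zhou, Li and Zhang [19]. There, smoothness is a hypothesis. Here the functional is the mean of an arbitrary Gaussian statistic. We bound all its derivatives without reference to $d$, show that the bounds survive discretization with unknown margins, and expand to an order proportional to $n$. A plug-in argument would not suffice, since our pilot estimate has Frobenius error of order one, while a statistic can react to changes of order $n^{-1/2}$.

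Section 2 gives the construction, the lower bound for nonnegative weights and an extension to covariates. Section 3 treats graphical models, factor analysis and the latent spectrum. Section 4 lists the limitations, and Appendix A contains the remaining proofs.

## 2. Model formulation and estimation

### 2.1. Notation

We compare $N$ discrete observations with $n$ Gaussian observations, all of dimension $d\ge2$. Fix $\lambda,\alpha\in(0,1/2]$, and let $\mathcal C_\lambda$ be the set of correlation matrices with eigenvalues in $[\lambda,1/\lambda]$. Their off-diagonal entries have modulus at most $1-\lambda$, and their rows have Euclidean norm at most $1/\lambda$. Positive constants $c,C$ may change from line to line. All constants depend only on $\lambda$, $\alpha$ and, under Condition B below, the function $G$.

A statistic $T$ maps $\mathbb R^{n\times d}$ measurably into a separable Hilbert space, and $\mathrm{sd}(T)^2=E\|T-ET\|^2$. Let $\phi_\Sigma$ be the joint density of $n$ independent $\mathcal N(0,\Sigma)$ vectors, and put
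$$f(\Sigma)=E_\Sigma T=\int T(z)\phi_\Sigma(z)\,dz .$$
Symmetric matrices carry the Frobenius norm.

For a holomorphic function $g$, let $g_k(x)=\nabla^kg(x)/k!$. Write $\|g_k(x)\|$ for the Hilbert–Schmidt norm of this tensor, and set
$$\|g\|_{x,t}=\sum_{k\ge0}\|g_k(x)\|\,t^k .$$
If $\gamma(\zeta)=\sum_k\gamma_k\zeta^k$ is holomorphic near the disc $|\zeta|\le\varrho$, where $\varrho>1$, then
$$\gamma(1)-\sum_{k\le L}\gamma_k=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\frac{\gamma(\zeta)}{\zeta^{L+1}(\zeta-1)}\,d\zeta. \tag{1}$$

### 2.2. Model formulation

As in [14], $Y_{ij}=F_{ij}^{-1}\{\Phi(Z_{ij})\}$, where $Z_1,\dots,Z_N$ are independent $\mathcal N(0,R)$ vectors. We use only the indicators $B_{ij}=\mathbf 1\{Y_{ij}>c_j\}$, for known cut points $c_j$. For species counts, $c_j=0$ records presence. We impose one of two conditions.

**Condition A.** The margins $F_{ij}=F_j$ are unknown, and $p_j=P(B_{ij}=1)\in[\alpha,1-\alpha]$.

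**Condition B.** We also observe independent, identically distributed covariates $X_i$, independent of the latent vectors, with $\|X_i\|\le1$ and $EX_iX_i^\top\succeq\alpha I$. The margins depend on $X_i$, and
$$P(B_{ij}=1\mid X_i)=G(X_i^\top\beta_j),\qquad\|\beta_j\|\le1/\alpha .$$
The $\beta_j$ and the covariate law are unknown. The function $G:\mathbb R\to(0,1)$ is known and real analytic, with positive derivative.

Condition B allows logistic, probit and Poisson regression, and negative binomial regression with a known common dispersion. It includes Condition A, by taking $X_i=1$ and $G$ logistic.

### 2.3. Estimation

We work under Condition A and begin with three definitions.

**Definition 1** (Learnable model). A model $\Theta\subset\mathcal C_\lambda$ is *$(n,r)$-learnable* if some estimator based on $n$ Gaussian observations has Frobenius error at most $r$ with probability at least $1/2$, under every $R\in\Theta$. We put $v=\sup_{R\in\Theta}\|R-I\|_F^2$. Every model is $(n,\sqrt v)$-learnable.

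**Definition 2** (Moments and link). Two thresholded normal variables with latent correlation $\rho$ and means $u,u'$ have covariance
$$\sigma(\rho,u,u')=\int_0^\rho\varphi_t\{\Phi^{-1}(u),\Phi^{-1}(u')\}\,dt,$$
where $\varphi_t$ is the standard bivariate normal density with correlation $t$. From two independent observations $B,B'$, form
$$h=\Big(\tfrac12(B_j+B_j'),\ \tfrac12(B_j-B_j')(B_k-B_k')\Big)_{j,\ j<k}.$$
Its mean is $m=(p,s)$, where $s_{jk}=\sigma(R_{jk},p_j,p_k)$. For $x=(u,y)$, the *link* $\Psi(x)$ is the symmetric matrix with unit diagonal whose $(j,k)$ entry solves $\sigma(\rho,u_j,u_k)=y_{jk}$. Thus $\Psi(m)=R$. We also put
$$\Delta(u)^2=\sum_{j\ne k}R_{jk}^2|u_j-p_j|^2 .$$

**Definition 3** (U-statistic of a polynomial). Let $h_1,\dots,h_M$ be independent copies of any random vector with mean $m$ and covariance at most $KI$. For a polynomial $P$ of degree at most $L\le M/2$, let
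$$U_P=\sum_{k=0}^L\frac{(M-k)!}{M!}\sum_{l_1,\dots,l_k\text{ distinct}}P_k(x)[h_{l_1}-x,\dots,h_{l_k}-x].$$

This does not depend on $x$, because it is the unique symmetric function that is affine in each $h_l$ and equals $P$ on the diagonal. Taking $x=m$ gives Hoeffding's orthogonal decomposition [9]. Hence $EU_P=P(m)$ and
$$\mathrm{sd}(U_P)^2=\sum_{k=1}^L\binom Mk^{-1}E\big\|P_k(m)[h_1-m,\dots,h_k-m]\big\|^2\le\sum_{k=1}^Lk!\Big(\frac{2K}M\Big)^k\|P_k(m)\|^2. \tag{2}$$

We use (2) in the following form. Suppose that $\|F_k(m)\|^2\le a^{2k}\binom{n+k}kV^2$ for all $k\ge1$, and that $M/K\ge\max\{4a^2(n+L),\,2L/t^2\}$. Then
$$\|EU_P-F(m)\|\le\|F-P\|_{m,t},\qquad \mathrm{sd}(U_P)\le2aV\sqrt{K(n+1)/M}+\|F-P\|_{m,t}. \tag{3}$$
To see this, write $P=F-(F-P)$ in (2) and use the triangle inequality. The $k$th term for $F$ is at most $V^2\prod_{l\le k}\{2Ka^2(n+l)/M\}$, and each factor is at most $1/2$. For $F-P$, use $k!(2K/M)^k\le t^{2k}$.

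We need four lemmas, which are proved in Appendix A.

**Lemma 1.** *(a) If $T$ is bounded or polynomial and $\Sigma\succeq\mu I$ with $\mu>0$, then for $k\ge1$,*
$$\|f_k(\Sigma)\|^2\le\mu^{-2k}\binom{n+k}k\mathrm{sd}_\Sigma(T)^2 .$$

*(b) Let $\|T\|\le1$, $R,\tilde R\in\mathcal C_\lambda$ and $t_0=\lambda/6$. Define*
$$f^{[D]}(\Sigma)=\sum_{k=0}^DP\{\mathrm{Bin}(D,\lambda^2/4)\ge k\}\,f_k(\tilde R)[(\Sigma-\tilde R)^{\otimes k}].$$
*Then $\|f^{[D]}\|_{\tilde R,t_0}\le2^{1+n/2}$ and*
$$\|f-f^{[D]}\|_{R,t_0/2}\le\exp\{Cn(1+\|R-\tilde R\|_F^2)-cD\}.$$

**Lemma 2.** *Let $B$ be obtained by thresholding, at arbitrary levels, a Gaussian vector of any dimension with covariance in $\mathcal C_\lambda$. Put $\bar B=B-EB$. For every convex 1-Lipschitz $g$, every matrix $A$ and every $t>0$,*
$$P\{|g(B)-Eg(B)|\ge t\}\le2\exp(-ct^2),$$
$$P\{|\bar B^\top A\bar B-E\bar B^\top A\bar B|\ge t\}\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|_{\rm op})\}.$$
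*In particular, $B$, $(\bar B_j\bar B_k)_{j<k}$ and $h$ have covariance at most $CI$.*

**Lemma 3.** *There are constants $\eta>0$ and $a\ge1$ such that $\Psi$ is holomorphic on $\|x-m\|_\infty<\eta$. At any complex $x=(u,y)$ with $\|x-m\|_\infty\le\eta/2$,*
$$\|\Psi(x)-R\|_F\le C\{\|y-s\|+\Delta(u)\}.$$
*Moreover, $\Psi(x+\delta)=\Psi(x)+\sum_{q\ge1}\Psi_q\delta^{\otimes q}$ for small $\delta$, where the $\Psi_q$ are linear maps on Hilbert tensor powers and $\|\Psi_q\|_{\rm op}\le(1+\|y-s\|)a^q$.*

**Lemma 4.** *Let $\Theta$ be $(n,r)$-learnable with $r\ge1$, and let $N\ge C(n+\log d+v/r^2)$. The first half of the data yields $\tilde R\in\Theta$ and $\tilde m=(\tilde p,\tilde s)$ such that, under any $R\in\Theta$ and with probability at least $1-C\exp(-cN)$,*
$$\|\tilde m-m\|_\infty\le\eta/6,\qquad\|\tilde R-R\|_F+\|\tilde s-s\|+\Delta(\tilde p)\le Cr. \tag{4}$$

We can now state the main result. Below, $E_1$ and $\mathrm{sd}_1$ are conditional on the first half of the data.

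**Theorem 1.** *Assume Condition A. Let $\Theta\subset\mathcal C_\lambda$ be $(n,r)$-learnable with $r\ge1$, and let $0<\varepsilon<1/2$. There are constants $C_1,C_2$ such that, if*
$$N\ge C_2\big[\{nr^2+\log(1/\varepsilon)\}\log(2r)+\log d+v/r^2\big], \tag{5}$$
*the data determine a matrix $\tilde R$ and a real polynomial $W$ with $\int W\phi_{\tilde R}=1$ and the following property. For every $R\in\Theta$ and all admissible margins, the first half of the data lies with probability at least $1-\varepsilon$ in a set on which, for every statistic with $\|T\|\le1$,*
$$\tilde T=\int T(z)W(z)\phi_{\tilde R}(z)\,dz$$
*satisfies*
$$\|E_1\tilde T-E_RT\|\le\varepsilon,\qquad\mathrm{sd}_1(\tilde T)\le\sqrt{C_1n/N}\;\mathrm{sd}_R(T)+\varepsilon. \tag{6}$$

*Proof.* Take the pilots of Lemma 4. Let $P$ be the Taylor polynomial of degree $L$ of $f^{[D]}\circ\Psi$ at $\tilde m$, with $D$ and $L$ chosen below. Put $\tilde T=U_P$, computed from $M=\lfloor N/4\rfloor$ disjoint pairs in the second half of the data.

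This is linear in the tensors $f_k(\tilde R)$, and $\nabla_\Sigma^k\phi_\Sigma/\phi_\Sigma$ is a polynomial in $z$. So $\tilde T$ has the stated form, with $W$ independent of $T$. Taking $T=1$ gives $\int W\phi_{\tilde R}=1$. If $\tilde m$ is outside the domain of $\Psi$, set $W=1$. From now on assume (4).

*Composition.* Let $g$ be expanded about $\Sigma$ and $\Psi$ about $x$, and put $\Psi_0=\Psi(x)-\Sigma$. The $k$th Taylor tensor of $g\circ\Psi$ is the symmetrization of
$$\sum_j\ \sum_{q_1+\dots+q_j=k}g_j(\Sigma)\circ(\Psi_{q_1}\otimes\dots\otimes\Psi_{q_j}).$$
Each summand has Hilbert–Schmidt norm at most $\|g_j(\Sigma)\|\prod_i\|\Psi_{q_i}\|$, where $\Psi_0$ has its Frobenius norm and the other factors their operator norms. Symmetrization does not increase the norm. Therefore
$$\|g\circ\Psi\|_{x,t}\le\|g\|_{\Sigma,t'},\qquad t'=\|\Psi(x)-\Sigma\|_F+\sum_{q\ge1}\|\Psi_q\|_{\rm op}t^q. \tag{7}$$
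For $F=f\circ\Psi$, $x=m$ and $\Sigma=R$ we have $\Psi_0=0$. The same expansion and Lemmas 1(a) and 3 give
$$\|F_k(m)\|\le a^k\sum_{j=1}^k\binom{k-1}{j-1}\|f_j(R)\|\le\Big(\frac{2a}\lambda\Big)^k\binom{n+k}k^{1/2}\mathrm{sd}_R(T). \tag{8}$$

*First truncation.* Put $t=t_0/(4a)$. By (4), (7) and Lemma 1(b),
$$\|F-f^{[D]}\circ\Psi\|_{m,t}\le\|f-f^{[D]}\|_{R,t_0/2}\le\exp(Cnr^2-cD).$$
This is at most $\varepsilon/2$ for $D=\lceil C\{nr^2+\log(1/\varepsilon)\}\rceil$.

*Second truncation.* For $|\zeta|\le2$ let $m_\zeta=\tilde m+\zeta(m-\tilde m)$. Since $m_\zeta-m=(\zeta-1)(m-\tilde m)$, Lemma 3 applies at $m_\zeta$. It gives $\|\Psi(m_\zeta)-\tilde R\|_F\le Cr$ and $\|\Psi_q\|_{\rm op}\le Cra^q$.

Apply (1), with $\varrho=2$, to $\gamma(\zeta)=f^{[D]}\circ\Psi(m_\zeta+\zeta\delta)$. The left side of (1) is $(f^{[D]}\circ\Psi-P)(m+\delta)$. Expanding in $\delta$ and using (7),
$$\|f^{[D]}\circ\Psi-P\|_{m,t}\le2^{-L}\sup_{|\zeta|=2}\|f^{[D]}\circ\Psi\|_{m_\zeta,2t}\le2^{-L}\|f^{[D]}\|_{\tilde R,Cr}\le2^{-L}(Cr/t_0)^D\,2^{1+n/2}.$$
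The last step holds because $f^{[D]}$ has degree at most $D$. The bound is at most $\varepsilon/2$ for $L=\lceil CD\log(2r)\rceil$.

Thus $\|F-P\|_{m,t}\le\varepsilon$ and $F(m)=E_RT$. Lemma 2 bounds $K$ by a constant, and (5) makes $M$ a sufficiently large multiple of $n+L$. Now (3) and (8) give (6). □

#### 2.3.1. Algorithm

**Algorithm 1.** Transfer of a Gaussian statistic $T$.

1. Compute $\tilde R$ and $\tilde m$ from the first half of the data, as in Appendix A.4.
2. Form the damped Taylor polynomial $f^{[D]}$ of $\Sigma\mapsto E_\Sigma T$ at $\tilde R$.
3. Form the Taylor polynomial $P$ of degree $L$ of $f^{[D]}\circ\Psi$ at $\tilde m$.
4. Return $U_P$, computed from the second half.

Equivalently, run the Gaussian procedure on artificial data sets drawn from $\phi_{\tilde R}$ and average its outputs with the weights $W$.

#### 2.3.2. Comparison to nonnegative weights

If $W$ were nonnegative, a draw from $W\phi_{\tilde R}$ would be a surrogate Gaussian sample. The next result, proved in Appendix A.5, rules out every such surrogate, whether it comes from residuals, imputation or anything else.

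**Theorem 2.** *There is an absolute constant $n_0$ with the following property. Let $n_0\le n\le N\le d^{1/5}$, let all margins be Bernoulli$(1/2)$, and let*
$$\Theta=\{R\in\mathcal C_{1/2}:\|R-I\|_F\le1\}.$$
*For any randomized function $\hat Z\in\mathbb R^{n\times d}$ of the data, there is $R\in\Theta$ under which the law of $\hat Z$ has total variation distance at least $3/4$ from $\phi_R$.*

In this same model, Theorem 1 needs only $N=O(n+\log d)$ for fixed $\varepsilon$.

#### 2.3.3. Mean squared error and selection error

**Corollary 1.** *Assume the conditions of Theorem 1, with $C_2$ sufficiently large.*

*(a) Let $g$ map $\Theta$ into the unit ball of a separable Hilbert space. For every estimator $T$ based on $n$ Gaussian observations, there is an estimator $\hat g$ based on the discrete data such that*
$$E\|\hat g-g(R)\|^2\le E_R\|T-g(R)\|^2+C\varepsilon\qquad\text{for all }R\in\Theta .$$

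*(b) Let $g$ take countably many values. For every Gaussian rule for selecting $g(R)$, there is a discrete rule that errs with probability at most $\delta+C\varepsilon$ at every $R\in\Theta$ where the Gaussian rule errs with probability $\delta\le1/3$.*

*Proof.* (a) Project $T$ onto the unit ball, transfer it, and project again. Projection does not increase the loss. Use (6) in the decomposition into squared bias and variance, with $C_1n/N\le1$. The exceptional event contributes at most $4\varepsilon$.

(b) Let $T$ be the basis vector of $\ell^2$ indexed by the Gaussian selection, so that $\mathrm{sd}_R(T)^2\le2\delta$. Select the coordinate of $\tilde T$ of largest modulus. An error forces $\|\tilde T-E_RT\|\ge1/6$. By (6) and Markov's inequality, this has probability at most $144C_1(n/N)\delta+C\varepsilon$. □

Part (b) includes tests between arbitrary composite hypotheses. Conversely, discrete data with given margins can be generated from Gaussian data, so Gaussian lower bounds apply to them too.

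#### 2.3.4. Covariates and unrestricted models

For polynomial statistics no learnability assumption is needed, and covariates are allowed. The proof is in Appendix A.6.

**Theorem 3.** *Assume Condition B, let $0<\varepsilon<1/2$, and put $\ell=\log(nd/\varepsilon)$. In each case below there is a function $\tilde T$ of the data, linear in $T$, for which the conclusion holds with probability at least $1-\varepsilon$ over the first half of the data.*

*(a) Let $T$ be a polynomial of degree at most $2D$, where $D\ge1$, and let $N\ge C(n+D\ell)$. Then for every $R\in\mathcal C_\lambda$,*
$$\|E_1\tilde T-E_RT\|\le\varepsilon\,\mathrm{sd}_R(T),\qquad\mathrm{sd}_1(\tilde T)\le C\sqrt{n/N}\,\mathrm{sd}_R(T).$$

*(b) Let $\|T\|\le1$, fix $\tilde R\in\mathcal C_\lambda$ and $r\ge1$, and let $N\ge C\{nr^2+\log(1/\varepsilon)\}\ell$. Then (6) holds, with a suitable $C_1$, for every $R\in\mathcal C_\lambda$ with $\|R-\tilde R\|_F\le r$.*

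## 3. Application to covariance modeling methods

In this section $\varepsilon$ is a small fixed number unless stated otherwise.

### 3.1. Application to graphical models

Let $\Theta$ consist of the matrices in $\mathcal C_\lambda$ whose conditional independence graph has at most $\kappa\ge1$ edges. At most $2\kappa$ vertices are not isolated, so $v\le2\kappa/\lambda^2$. The model is $(n,1)$-learnable once $n\ge C\kappa\log d$. This is the rate of Rothman et al. [16], and it also follows by selection from a net of size $\exp(C\kappa\log d)$.

For such $n$, and under Condition A, $O(n)$ discrete observations match $n$ Gaussian observations in the sense of Corollary 1. This covers recovering the graph, testing any property of it, and estimating any bounded functional of the precision matrix. No irrepresentability condition or bound on a matrix $\ell_1$ norm is needed.

### 3.2. Application to factor analysis

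Suppose that $R\in\mathcal C_\lambda$ is $\Lambda\Lambda^\top$ plus a nonnegative diagonal matrix, with $q\ge1$ factors. Then $\|R-I\|_F\le\|\Lambda\Lambda^\top\|_F\le\sqrt q/\lambda$. Under Condition A, Corollary 1 therefore applies for every $n$, with
$$N=O\{nq\log(2q)+\log d\}.$$
The loadings may be dense, sparse or structured in any other way. For fixed $q$, detecting a factor, choosing the number of factors and recovering the support of the loadings have the same sample complexity as for Gaussian data, up to a constant factor and an additive $O(\log d)$. The upper eigenvalue bound excludes factors whose strength grows with $d$.

### 3.3. Application to the latent spectrum

For fixed $k\ge3$, Kong and Valiant [10] give an unbiased estimator of $\mathrm{tr}(R^k)/d$ that is a polynomial of degree $2k$. Its variance tends to zero uniformly on $\mathcal C_\lambda$ when $n/d^{1-2/k}\to\infty$. Apply Theorem 3(a) with $\varepsilon=1/n$. It follows that this spectral moment is consistently estimable from discrete data under Condition B whenever $N/d^{1-2/k}\to\infty$. No structure on $R\in\mathcal C_\lambda$ is required.

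## 4. Discussion

In well-conditioned learnable models with nondegenerate margins, discrete data support every Gaussian test, selection rule and bounded squared-error estimator at the sample size (5). This remains true in dimensions where the Gaussian sample itself cannot be imitated.

There are four limitations.

1. We do not know whether the factor $r^2\log(2r)$ can be removed from Corollary 1. It matters for graphs with many more edges than observations, where our constant-factor result covers only polynomial statistics.
2. With covariates, our bound for general statistics loses a logarithmic factor and requires a given pilot.
3. Losses such as the operator norm are not covered.
4. We give no efficient implementation of Algorithm 1. Its pilot searches a net, and Monte Carlo evaluation of the signed integral may need exponentially many draws.

## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 1

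Part (a) is a Bhattacharyya-type inequality related to zonal polynomial expansions [13]. We give a direct proof.

(a) Let $S=\int T\,\nabla_z^{2k}\phi_\Sigma$. This is a symmetric tensor with $2k$ slots, each carrying a row index in $\{1,\dots,n\}$ and a column index in $\{1,\dots,d\}$. After whitening, Bessel's inequality for Hermite polynomials gives
$$\|S\|^2\le(2k)!\,\mu^{-2k}\,\mathrm{sd}_\Sigma(T)^2 .$$
Let $\mathrm{Tr}_{ab}$ contract the row indices of slots $a$ and $b$. The derivative of $\phi_\Sigma$ in a symmetric direction $H$ is $\frac12\sum_{i,j,j'}H_{jj'}\partial_{z_{ij}}\partial_{z_{ij'}}\phi_\Sigma$. Hence
$$\nabla^kf=2^{-k}\,\mathrm{Tr}_{12}\mathrm{Tr}_{34}\cdots\mathrm{Tr}_{2k-1,2k}\,S .$$

We have $\mathrm{Tr}_{1b}\mathrm{Tr}_{1b}^*=nI$, while for $b\ne b'$ the map $\mathrm{Tr}_{1b}\mathrm{Tr}_{1b'}^*$ only relabels an index. The block operator with these entries, for $2\le b,b'\le q$, thus has norm at most $n+q-2$. If $S'$ is symmetric in $q$ slots, it follows that
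$$(q-1)\|\mathrm{Tr}_{12}S'\|^2=\sum_{b=2}^q\|\mathrm{Tr}_{1b}S'\|^2\le(n+q-2)\|S'\|^2 .$$
The contracted tensor is symmetric in the other $q-2$ slots. Applying the bound for $q=2k,2k-2,\dots,2$ gives
$$\|\nabla^kf\|^2\le4^{-k}\|S\|^2\prod_{l=1}^k\frac{n+2l-2}{2l-1}\le k!\,\mu^{-2k}\,\mathrm{sd}_\Sigma(T)^2\prod_{l=1}^k\Big(\frac n2+l-1\Big).$$
Divide by $k!^2$.

(b) For complex symmetric $\Sigma$ with $\mathrm{Re}\,\Sigma\succ0$, define $\phi_\Sigma$ through its Fourier transform. It is holomorphic in $\Sigma$ as an element of $L^1$, and $\phi_{\Sigma+\Sigma'}=\phi_\Sigma*\phi_{\Sigma'}$. Diagonalizing the real and imaginary parts simultaneously gives
$$\|\phi_\Sigma\|_1=\prod_j(1+\nu_j^2)^{n/4},$$
where the $\nu_j$ are the eigenvalues of $(\mathrm{Re}\,\Sigma)^{-1}\mathrm{Im}\,\Sigma$.

Suppose that $\mathrm{Re}\,\Sigma\succeq(3\lambda/4)I$. Then $f(\Sigma+H)=\int T'\phi_{\lambda I/2+H}$, where $T'=T*\phi_{\Sigma-\lambda I/2}$ is bounded by $\exp(4n\|\mathrm{Im}\,\Sigma\|_F^2/\lambda^2)$. Apply (a) to $T'$ with $\mu=\lambda/2$, and use $\binom{n+k}k\le2^{n+k}$. This gives
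$$\|f\|_{\Sigma,t_0}\le2^{1+n/2}\exp(4n\|\mathrm{Im}\,\Sigma\|_F^2/\lambda^2). \tag{A.1}$$
The first claim follows by taking $\Sigma=\tilde R$.

For the second we use Euler summation, a device akin to the interpolation method of [3]. Put $\theta=\lambda^2/4$ and $\omega(\zeta)=\theta\zeta/\{1-(1-\theta)\zeta\}$. This is the generating function of a geometric law, so the coefficients of $\omega^k$ up to degree $D$ sum to $P\{\mathrm{Bin}(D,\theta)\ge k\}$.

For some constant $\varrho>1$, $\omega$ maps $|\zeta|\le\varrho$ into the disc with diameter $[-\theta,1+\theta]$. Since $\|R-\tilde R\|_{\rm op}\le1/\lambda$, the matrix $\Sigma_\zeta=\tilde R+\omega(\zeta)(R-\tilde R)$ satisfies
$$\mathrm{Re}\,\Sigma_\zeta\succeq(3\lambda/4)I,\qquad\|\mathrm{Im}\,\Sigma_\zeta\|_F\le\|R-\tilde R\|_F .$$
Apply (1) to $\gamma(\zeta)=f\{\Sigma_\zeta+\omega(\zeta)H\}$ with $L=D$. Its left side is $(f-f^{[D]})(R+H)$. Expanding in $H$ and using $|\omega|\le2$,
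$$\|f-f^{[D]}\|_{R,t_0/2}\le\frac{\varrho^{-D}}{\varrho-1}\sup_{|\zeta|=\varrho}\|f\|_{\Sigma_\zeta,t_0}.$$
Now use (A.1). □

### Appendix A.2. Proof of Lemma 2

We split off independent noise, as is done for linear forms of sign vectors in [2, 20]. Write $Z=V+\sqrt\lambda\,\xi$, where $\xi$ is standard normal and independent of the Gaussian vector $V$.

Given $V$, the coordinates of $B$ are independent and bounded. By Talagrand's inequality [17], $g(B)$ then has sub-Gaussian tails about its conditional mean $\bar g(V)$, with an absolute constant. Differentiating the Gaussian density gives
$$\nabla\bar g(V)=\lambda^{-1/2}\,\mathrm{Cov}\{g(B),\xi\mid V\},$$
whose norm is at most $C$. Since $\mathrm{Cov}(V)\preceq I/\lambda$, Gaussian concentration for $\bar g(V)$ proves the first inequality.

Adamczak [1, Theorem 2.3 in the arXiv version] shows that, for any centered vector, the first inequality implies the second. Integrating the tails gives the covariance bounds. For $h$, apply them to the stacked vector $(B,B')$. □

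### Appendix A.3. Proof of Lemma 3

The function $\sigma$ is real analytic, vanishes at $\rho=0$, and has positive derivative in $\rho$. Its inverse in $\rho$ therefore has the form $y\,\chi(y,u,u')$ with $\chi$ real analytic. By compactness, there is $\eta>0$ such that $\chi$ extends holomorphically, with $|\chi|\le C$, to the polydisc of radius $\eta$ about each point corresponding to $|\rho|\le1-\lambda$ and $u,u'\in[\alpha,1-\alpha]$.

On the polydisc of radius $\eta/2$, $\chi$ is Lipschitz. Since $|s_{jk}|\le C|R_{jk}|$,
$$|\Psi(x)_{jk}-R_{jk}|\le C|y_{jk}-s_{jk}|+C|R_{jk}|(|u_j-p_j|+|u_k-p_k|).$$
This proves the first bound.

The term of degree $q$ in $\Psi(x+\delta)_{jk}$ is a sum of at most $(q+1)^2$ monomials $\delta_{jk}^{\,b_0}\delta_j^{\,b_1}\delta_k^{\,b_2}$. By Cauchy's estimates their coefficients are at most $C^q$, and at most $C^q|y_{jk}|$ when $b_0=0$.

Fix $(b_0,b_1,b_2)$, and represent each monomial by one coordinate of $\delta^{\otimes q}$. If $b_0\ge1$, or if $b_1,b_2\ge1$, different pairs $j<k$ use different coordinates, so the resulting linear map has norm at most $C^q$. Otherwise a coordinate is shared only by pairs with a common index, and the norm is at most
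$$C^q\max_j\Big(\sum_{k\ne j}|y_{jk}|^2\Big)^{1/2}\le C^q(C+\|y-s\|).$$
Sum over $(b_0,b_1,b_2)$. □

### Appendix A.4. Proof of Lemma 4

The argument follows the local entropy method of Le Cam and Birgé [4, 11]. Lemma 2 applies to stacked observations, because their latent covariance has the same spectral bounds.

Estimate $p$ by the sample mean $\hat p$ of the first quarter of the data. Estimate $s$ by the average $\hat s$ of the second components of $h$ over the second quarter. By Hoeffding's inequality, both have entrywise error at most $\eta/12$, except with probability $C\exp(-cN)$.

The quantity $\Delta(\hat p)$ is convex and $CN^{-1/2}$-Lipschitz in the data, with mean at most $C(v/N)^{1/2}\le r$. By Lemma 2 it is at most $2r$, except with probability $2\exp(-cN)$. Let $\tilde p$ be $\hat p$ clipped to $[\alpha,1-\alpha]$, which increases no error. Condition on a value of $\tilde p$ with $\Delta(\tilde p)\le2r$.

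For $\Gamma\in\Theta$, put $s(\Gamma)=\{\sigma(\Gamma_{jk},\tilde p_j,\tilde p_k)\}_{j<k}$. Then $\|s(\Gamma)-s(\Gamma')\|$ and $\|\Gamma-\Gamma'\|_F$ agree up to constant factors, and $\|s(R)-s\|\le C\Delta(\tilde p)$. Take a maximal $3r$-separated subset of $\Theta$, and let $\tilde R$ minimize $\|\hat s-s(\Gamma)\|$ over it. Let $\Gamma_0$ be a point of this net within $3r$ of $R$.

Consider a net point $\Gamma$ at distance $t\ge C'r$ from $\Gamma_0$, and put $b=s(\Gamma)-s(\Gamma_0)$. For large $C'$ we have $\|s-s(\Gamma_0)\|\le\|b\|/4$. Hence $\tilde R=\Gamma$ implies
$$\langle\hat s-s,b\rangle\ge\|b\|^2/4 .$$
The symmetric matrix with off-diagonal entries $b$ and zero diagonal is a difference of covariance matrices of two thresholded vectors. By Lemma 2 its operator norm is at most $C$. So $\langle\hat s,b\rangle$ is a quadratic form in the centered data whose matrix has squared Frobenius norm at most $C\|b\|^2/N$ and operator norm at most $C/N$. By Lemma 2 again,
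$$P(\tilde R=\Gamma)\le2\exp(-cNt^2).$$

Learnability allows any net point to be identified from $n$ Gaussian observations with probability at least $1/2$. Net points within distance $t\ge1$ of $\Gamma_0$ have Kullback–Leibler divergence at most $Cnt^2$ from it. By Fano's inequality there are at most $\exp(Cnt^2)$ of them. A union bound over dyadic shells gives $\|\tilde R-R\|_F\le Cr$, except with probability $C\exp(-cN)$.

Finally, obtain $\tilde s$ by clipping each coordinate of $s(\tilde R)$ to within $\eta/12$ of $\hat s$. These intervals contain the coordinates of $s$, so clipping increases no error. This gives (4). □

### Appendix A.5. Proof of Theorem 2

Put $a=N^{-1/2}$, $J=\lfloor N/2\rfloor$ and $b=N^4$. Form $J$ disjoint blocks, each with $b$ left and $b$ right variables. Independently in each block, give one uniformly chosen left–right pair the correlation $a$. All other correlations are zero. Then $R\in\Theta$.

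Code the data as signs $y$. For large $n_0$, the chosen pairs have sign correlation $\rho=(2/\pi)\arcsin a\le0.65a$. Given the data, the chosen pairs are independent across blocks. Within a block, their posterior probabilities are proportional to
$$\Lambda_{jk}=\prod_{l=1}^N(1+\rho\,y_{lj}y'_{lk}),$$
where primes mark right variables. A bar will denote an average over the $b^2$ pairs of a block.

*Typical data.* We claim that, with probability $1-O(1/N)$, every block satisfies
$$\bar\Lambda\ge0.99,\qquad\overline{\Lambda^2}\le3,\qquad\|\Lambda-\mathbf 1\mathbf 1^\top\|_{\rm op}\le0.7ab. \tag{A.2}$$
Under independent signs, the $\Lambda_{jk}$ are pairwise independent, with mean 1, second moment at most $\exp(1)$ and fourth moment at most $\exp(7)$. The mixture law of the data thus has $\chi^2$ divergence $O(J/b^2)$ from independence, so it suffices to prove the claim under independence. Chebyshev's inequality gives the first two bounds.

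For the third, put $\Lambda^\circ=\Lambda-\mathbf 1\mathbf 1^\top$. Let $\Xi_{k,S}=\rho^{|S|}\prod_{l\in S}y'_{lk}$, for nonempty $S\subset\{1,\dots,N\}$. Given the right variables, the rows of $\Lambda^\circ$ are independent, with second moment matrix $\Xi\Xi^\top$. The rows of $\Xi$ are independent and have bounded norm. Therefore
$$E\big\|b^{-2}\Lambda^{\circ\top}\Lambda^\circ-b^{-1}\Xi\Xi^\top\big\|_F^2\le C/b,\qquad E\big\|b^{-1}\Xi^\top\Xi-\mathrm{diag}(\rho^{2|S|})\big\|_F^2\le C/b .$$
So $b^{-2}\|\Lambda^\circ\|_{\rm op}^2\le\rho^2+0.05a^2\le0.49a^2$, except with probability $CN^2/b$. A union bound over blocks proves (A.2).

*A distinguishing event.* For $z\in\mathbb R^{n\times d}$, put $V_{jk}=\sum_{i\le n}z_{ij}z'_{ik}$ in each block. Let $\mathcal E_R$ be the set of $z$ with the following properties.

1. The sum of $V_{jk}$ over the $J$ chosen pairs is at least $0.9nJa$.
2. In every row and block, the left and right subvectors each have mean square at most $1.05$ and average at most $0.1a$ in modulus.
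3. The sum of $\overline{V^4}$ over blocks is at most $C_0Jn^2$.

Under $\phi_R$, Chebyshev's inequality shows that properties 1 and 2 fail with probability $O(1/n)$. Also $EV_{jk}^4\le C(n^2+n^4a^4)\le Cn^2$. For large $C_0$ and $n_0$, the set $\mathcal E_R$ therefore has probability at least $0.9$.

Now condition on data satisfying (A.2) and on a value of $\hat Z$ with properties 2 and 3. These two properties do not involve $R$, and $\hat Z$ does not change the posterior. In each block, the posterior mean of the chosen $V_{jk}$ is at most
$$n(0.01a^2+0.7\cdot1.05\,a)/0.99\le0.76\,na .$$
By the Cauchy–Schwarz inequality, its second moment is at most $(3\overline{V^4})^{1/2}/0.99$. The posterior variances thus sum to at most $CJn$. Property 1 then has conditional probability at most $C/(nJa^2)\le C/n$.

Averaged over $R$, we obtain $P(\hat Z\in\mathcal E_R)\le C/n\le0.1$. The same bound must hold for some $R$. □

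### Appendix A.6. Proof of Theorem 3

We first show the following. Let $2^L\ge d$ and $M=\lceil CL\rceil$. Outside an event of probability $Cd^2\exp(-cN)$ for the first half, each group of $M$ further observations yields a symmetric matrix $H$ such that, for all $A$,
$$\|E_1H-R\|_F\le2^{1-L}d,\qquad\mathrm{sd}_1(\langle A,H\rangle)^2\le C\|A\|_F^2/M. \tag{A.3}$$

*Step 1: an analytic estimator for each pair.* Fix $j<j'$. For an observation $w=(x,b,b')$ of the covariate and the two indicators, and $\vartheta=(\beta,\beta',\rho)$, put $u=G(x^\top\beta)$, $u'=G(x^\top\beta')$ and
$$e_w(\vartheta)=\big(x(u-b),\ x(u'-b'),\ \sigma(\rho,u,u')-(b-u)(b'-u')\big).$$
These maps are uniformly bounded, Lipschitz and holomorphic on a fixed small complex neighborhood of the compact parameter set. Regard them as elements of the Banach space of bounded holomorphic maps on that neighborhood.

Their mean $\bar e$ vanishes at the true value $\vartheta_0$. Its Jacobian $\mathcal J$ there is block triangular, and Condition B gives $\|\mathcal J^{-1}\|\le C$. So there is a constant $\eta'$ such that, for $\|e-\bar e\|<\eta'$, the map $\vartheta\mapsto\vartheta-\mathcal J^{-1}e(\vartheta)$ is a contraction of a fixed small ball about $\vartheta_0$. Let $\psi(e)$ be the last coordinate of its fixed point. Then $\psi$ is holomorphic, $|\psi|\le2$ and $\psi(\bar e)=R_{jj'}$.

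Let $\tilde e$ be the average of $e_w$ over the first half. The covariate dimension is at most $1/\alpha$, so Hoeffding's inequality on a net gives $\|\tilde e-\bar e\|\le\eta'/6$ for all pairs, with the stated probability. The fixed point for $\tilde e$ is a nondegenerate real root. It is the only real root, because the first two blocks are gradients of convex functions and the third is strictly increasing in $\rho$. Hence the Taylor polynomial $P$ of degree $L$ of $\psi$ at $\tilde e$ is determined by the data.

Let $H_{jj'}=U_P$, computed from the $e_w$ in the group, and let $H_{jj}=1$. By (1), $|\psi-P|\le2^{1-L}$ within distance $\eta'/6$ of $\bar e$. This proves the first part of (A.3). Cauchy's estimates and polarization also show that the $k$th Taylor forms of $\psi$ and $\psi-P$ at $\bar e$ have multilinear norms at most $C^k$ and $C^k2^{-L}$, respectively.

*Step 2: the joint variance.* Put $\Gamma_k^{jj'}=\psi_k(\bar e)[e_{w_1}-\bar e,\dots,e_{w_k}-\bar e]$, for $k$ independent observations. We claim that
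$$E\Big|\sum_{j<j'}A_{jj'}\Gamma_k^{jj'}\Big|^2\le C^k\|A\|_F^2. \tag{A.4}$$
Given $x$, let $p,p'$ be the true means of $b,b'$, and let $s$ be their covariance. Put $\xi_0=1$, $\xi_1=b-p$, $\xi_2=b'-p'$ and $\xi_3=\xi_1\xi_2-s$. Then $e_w-\bar e=\sum_{i=0}^3\xi_ie_i(x)$, where
$$e_0=E(e_w\mid x)-\bar e,\quad e_1=-(x,0,p'-u'),\quad e_2=-(0,x,p-u),\quad e_3=-(0,0,1).$$
So $\Gamma_k^{jj'}$ is a sum, over patterns $\mathbf i\in\{0,1,2,3\}^k$, of terms $\gamma_{\mathbf i}^{jj'}\prod_l\xi_{i_l}(w_l)$. The coefficients depend on the observations only through the covariates, and are at most $C^k$ in modulus. Two kinds of pattern satisfy better bounds.

For $\mathbf i=0$ the coefficient vanishes. Indeed, every $e_0(x)$ vanishes at $\vartheta_0$, so adding such maps to $\bar e$ does not move the root.

For $\mathbf i\in\{0,1\}^k$, consider $\bar e+\sum_lt_le_{i_l}(x_l)$ with $\sum_l|t_l|\le c$. Its second block vanishes at the true $\beta'$, so the fixed point has that value of $\beta'$. Its third equation becomes
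$$\int\sigma(\rho,u,p')\,d\nu(x)=\int\sigma(R_{jj'},p,p')\,d\nu(x),\qquad\nu=P_X+\sum_{l:\,i_l=0}t_l(\delta_{x_l}-P_X),$$
where $P_X$ is the covariate law. On a small enough neighborhood, $\sigma(\rho,\cdot,\cdot)/\rho$ is bounded and its real part is bounded below by a positive constant. Hence $|\rho|\le C|R_{jj'}|$. The coefficient of $t_1\cdots t_k$ in $\rho$ is $k!\,\gamma_{\mathbf i}^{jj'}$, so Cauchy's estimate with radii $c/k$ gives
$$|\gamma_{\mathbf i}^{jj'}|\le C^k|R_{jj'}|.$$
The same holds for $\mathbf i\in\{0,2\}^k$.

Now condition on the covariates and fix a nonzero pattern. Its contribution to the sum in (A.4) is a multilinear form in independent centered vectors, each with covariance at most $CI$ by Lemma 2. Its second moment is thus at most $C^k$ times the squared norm of its coefficient tensor.

If the pattern contains 3, or both 1 and 2, different pairs occupy different entries of that tensor, so its squared norm is at most $C^k\|A\|_F^2$. Otherwise, by the preceding bound and the Cauchy–Schwarz inequality, its squared norm is at most
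$$C^k\sum_j\Big(\sum_{j'}|A_{jj'}R_{jj'}|\Big)^2\le C^k\lambda^{-2}\|A\|_F^2,$$
where we may take $A$ symmetric. Summing over the $4^k$ patterns proves (A.4).

Replacing $\psi$ by $P$ changes the sum in (A.4) by at most $C^k2^{-L}d\|A\|_F\le C^k\|A\|_F$. The equality in (2) now gives
$$\mathrm{sd}_1(\langle A,H\rangle)^2\le\sum_{k=1}^Lk!\,(C/M)^k\|A\|_F^2\le C\|A\|_F^2/M .$$
This completes the proof of (A.3).

*Step 3: transfer.* Put $R'=E_1H$ and $\delta=\|R'-R\|_F$. Choose $L=\lceil C\ell\rceil$ so that $\delta\le\lambda\varepsilon/(24\sqrt{n+1})$. Re-expand $f$ at $R'$, using Lemma 1(a) and $\binom{n+k+i}{k+i}\le\binom{n+k}k(n+1)^i$. This gives $\|f(R')-f(R)\|\le\frac\varepsilon2\mathrm{sd}_R(T)$ and, for $k\ge1$,
$$\|f_k(R')\|\le\sum_{i\ge0}2^{k+i}\|f_{k+i}(R)\|\,\delta^i\le2\Big(\frac2\lambda\Big)^k\binom{n+k}k^{1/2}\mathrm{sd}_R(T).$$

The second half of the data supplies $J=\lfloor N/(2M)\rfloor$ independent copies of $H$. Their covariance bound $K=C/M$ satisfies $J/K\ge cN$.

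In case (a), $f$ is a polynomial of degree at most $D$ by Wick's formula, and $J\ge2D$. Take $\tilde T=U_f$, computed from these copies, and apply (3) with $F=P=f$.

In case (b), choose $D=\lceil C\{nr^2+\log(1/\varepsilon)\}\rceil$, so that again $J\ge2D$. By Lemma 1(b) and $\delta\le t_0/4$,
$$\|f-f^{[D]}\|_{R',t_0/4}\le\|f-f^{[D]}\|_{R,t_0/2}\le\varepsilon/2 .$$
Take $\tilde T=U_{f^{[D]}}$ and apply (3) with $F=f$. □

## References

[1] R. Adamczak, A note on the Hanson–Wright inequality for random vectors with dependencies, Electron. Commun. Probab. 20 (2015); arXiv:1409.8457.

[2] R.F. Barber, M. Kolar, ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models, Ann. Statist. 46 (2018).

[3] A. Barvinok, Combinatorics and Complexity of Partition Functions, Springer, 2016.

[4] L. Birgé, Approximation dans les espaces métriques et théorie de l'estimation, Z. Wahrsch. Verw. Gebiete 65 (1983).

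[5] M. Brennan, G. Bresler, Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness, Conference on Learning Theory, 2019.

[6] S. Dirksen, J. Maly, H. Rauhut, Covariance estimation under one-bit quantization, Ann. Statist. 50 (2022).

[7] J. Fan, H. Liu, Y. Ning, H. Zou, High dimensional semiparametric latent graphical model for mixed data, J. Roy. Statist. Soc. Ser. B 79 (2017).

[8] J. Guo, E. Levina, G. Michailidis, J. Zhu, Graphical models for ordinal data, J. Comput. Graph. Statist. 24 (2015).

[9] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948).

[10] W. Kong, G. Valiant, Spectrum estimation from samples, Ann. Statist. 45 (2017).

[11] L. Le Cam, Asymptotic Methods in Statistical Decision Theory, Springer, 1986.

[12] S. Lee, Y. Gu, Beyond local independence: High-dimensional latent class graphical models with shared block structure, arXiv:2606.29631.

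[13] R.J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.

[14] G.C. Popovic, F.K.C. Hui, D.I. Warton, A general algorithm for covariance modeling of discrete data, J. Multivariate Anal. 165 (2018).

[15] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008).

[16] A.J. Rothman, P.J. Bickel, E. Levina, J. Zhu, Sparse permutation invariant covariance estimation, Electron. J. Statist. 2 (2008).

[17] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IHÉS 81 (1995).

[18] G. Yoon, R.J. Carroll, I. Gaynanova, Sparse semiparametric canonical correlation analysis for data of mixed types, Biometrika 107 (2020).

[19] F. Zhou, P. Li, C.-H. Zhang, High-order statistical functional expansion and its application to some nonsmooth problems, arXiv:2112.15591.

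[20] G. Zou, R. Vershynin, On the subgaussianity of quantized linear maps: An AI-assisted note, arXiv:2605.27563.
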